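# Thin Lennard-Jones Chains with Folding Barriers Proportional to Their Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nucleation theory predicts that a chain of $N$ atoms reaches a thermodynamically stable global minimum across a free energy barrier of order at most $N^{2/3}$. It is shown that this does not hold for all chains. The model is an unbranched chain in three dimensions with fixed bond lengths and angles, free torsion angles and pairwise Lennard-Jones forces. For every bond angle in $(0,\pi)$ and every sufficiently small ratio of atomic diameter to bond length, a force field with finitely many atom types is constructed, together with one sequence for each large $N$. At low temperature, equilibrium is concentrated on conformations within one percent of the global minimum energy. Yet at every temperature a band of intermediate energies, of width proportional to $N$, has probability at most $e^{-cN}$. Started from a random coil, simulated annealing needs $e^{cN}$ iterations to cross this band, for all preassigned symmetric moves and all cooling schedules in a window of temperatures that extends below the folding temperature. In the same window, Brownian dynamics in the torsion angles needs time $e^{cN}$. No complexity assumption is used.

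**Keywords:** Molecular Conformations, Levinthal Paradox, Free Energy Barrier, Simulated Annealing, Excluded Volume

## 1. Introduction

The global minimum of the potential energy of a molecule matters because the molecule is expected to be found there. Maranas and Floudas [14] formulated the search for this minimum in the space of torsion angles and solved it by branch and bound, with a worst-case iteration count exponential in the number of angles. Their motivation was that simulation methods offer no guarantee, and depend on good choices of cooling schedule, step size and random moves. This raises a basic question. When the global minimum is thermodynamically stable, do such good choices always exist?

The physical form of the question is Levinthal's paradox [13]: how does a chain with exponentially many conformations fold in less than exponential time? The usual answer is that stability itself guides the search. Zwanzig, Szabo and Bagchi [22] showed this for a model without geometry. Šali, Shakhnovich and Karplus [18] concluded from lattice simulations that a pronounced global minimum suffices for rapid folding. Thirumalai [20] proposed barriers of order $N^{1/2}$, and Gutin, Abkevich and Shakhnovich [11] observed polynomial folding times.

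The most general argument is due to Finkelstein and Badretdinov [5]; see also Wolynes [21]. A stable fold can be grown from a compact nucleus, and the barrier is attributed to the surface of the nucleus and the closure of the loops leaving it. This gives a barrier of order $N^{2/3}$ for any fold, although the search for the correct knotting may slow very long chains [6]. The argument is heuristic, but its analogue for finite-range spin systems is a theorem: Glauber dynamics in a cube of $N$ sites relaxes in time $\exp(O(N^{2/3}))$ [15].

Less is known in the opposite direction. Barriers proportional to $N$ occur in random energy models [2], which ignore three-dimensional geometry. Several folding problems are NP-hard [3, 16, 17], but this gives only conditional lower bounds. In the cubic lattice HP model it cannot give a bound $e^{cN}$, since Fu and Wang [8] find the ground state in time $\exp(O(N^{2/3}\log N))$. We know of no earlier proof of a folding barrier proportional to $N$ for a three-dimensional chain with a fixed short-range pair force field.

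Such a barrier is established here for designed sequences whose atomic diameter $\sigma$ is a sufficiently small constant in units of the bond length. Theorem 1 shows that the conformations with energy at most $-uN$ occupy a fraction at most

$$\exp\left(-c\,u^{14/15}N\right)$$

of torsion space, for all $u\ge C\sigma^3$, while the nearly optimal conformations occupy at least $\sigma^N$. Since $14/15<1$, the first part of the binding energy costs much more entropy per unit of energy than the whole.

Theorem 2 deduces exponential lower bounds for annealing and Brownian dynamics, started from a random coil, at temperatures between $\sigma^{1/100}$ and $\sigma^{-1/100}$. Theorem 3 shows that the folded state is stable up to the much higher temperature $c/\log(1/\sigma)$, and that in equilibrium the bottleneck is present at every temperature.

The cause of the barrier is the mutual repulsion of the unfolded strands attached to a nucleus. The balance between stretching and crowding is familiar from Flory's theory [7] and from star polymers [4]. The task is to design a fold in which every partially folded state pays this price, and to prove that it does.

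## 2. Problem Discussion

The question to be answered is:

*"If the region around the global minimum of a chain molecule is thermodynamically stable, how long can it take to reach it from a random conformation?"*

The following assumptions are made.

1. The molecule is an unbranched chain of $N$ atoms. All bonds have length one, and all bond angles equal a fixed $\theta\in(0,\pi)$, for example the tetrahedral angle.
2. All torsion angles are free, and only pairs at least three bonds apart contribute to the energy, as in [14]. These pairs are called nonbonded.
3. Every atom has one of $q$ types. All atoms have the same repulsive core, and atoms of equal type attract.

With $r_{ij}$ the distance between atoms $i$ and $j$, the energy is

$$V=\sum_{j\ge i+3}\left(w_{ij}^2-2\chi_{ij}w_{ij}\right),\qquad w_{ij}=(\sigma/r_{ij})^6,$$

where $\chi_{ij}=1$ for equal types and $\chi_{ij}=0$ otherwise. An attracting pair has minimum energy $-1$ at distance $\sigma$. Temperatures are measured in the same unit. The force field depends only on $\sigma$ and $q$.

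Throughout, $c$ and $C$ are positive constants that depend only on $\theta$ and may change from line to line. First $\sigma$ is taken small in terms of $\theta$. Then $q$ is chosen in terms of $\theta$ and $\sigma$. Finally $N$ is taken sufficiently large.

## 3. The Chain in Internal Coordinates

Let $\mathbf R(t)$ be the rotation by $t$ about the $x$-axis. Let $\mathbf B$ be the rotation by $\pi-\theta$ about the $z$-axis, followed by the translation by $(-\cos\theta,\sin\theta,0)$. The products $\mathbf R(t)\mathbf B$ are the transformation matrices used in [14]. Atom $i$ has a frame $g_i$ and a position $x_i$ given by

$$g_1=I,\qquad g_{i+1}=g_i\,\mathbf R(t_i)\,\mathbf B,\qquad x_i=g_i(0).$$

The angles $t_1,t_2$ only rotate the whole molecule and are kept for convenience. Let $P$ be the uniform probability measure on the torus of angles. The Gibbs measure $\pi_T$ is proportional to $e^{-V/T}P$.

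Let $H$ be Haar measure on the group of proper rigid motions, that is, Lebesgue measure for $g(0)$ times the uniform probability on orientations. It is invariant under left and right multiplication and under inversion.

**Property 1:** *There is an integer $s\ge3$, depending only on $\theta$, such that the law of $g_{s+1}$ under $P$ is at least $cH$ on the set $\{g:|g(0)|\le4\}$.*

The proof is given in Appendix A.1. The atoms $1,1+s,1+2s,\dots$ will be called *beads*. There are $m=\lceil N/s\rceil$ of them. The part of the chain between consecutive beads, ends included, is a *segment*.

**Property 2:** *Consider $n$ disjoint subchains of at most $sL$ bonds each, with diameters $D_1,\dots,D_n$. For every $\eta>0$, with $P$-probability at least $1-e^{-\eta N}$,*

$$\sum_j D_j^2\le CL\,(n+\eta N).$$

**Proof:** Let $e_i$ be the first axis of $g_i$. Then $x_{i+1}=x_i+e_{i+1}$, and the conditional mean of $e_{i+1}$ given the past is $-\cos\theta\,e_i$. Hence

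$$x_i-\frac{\cos\theta}{1+\cos\theta}\,e_i$$

is a martingale with bounded increments. By the maximal Azuma–Hoeffding inequality [12], the probability that $D_j\ge r$, given the chain preceding the subchain, is at most $Ce^{-cr^2/L}$. For a smaller $c$, the conditional mean of $\exp(cD_j^2/L)$ is therefore at most 2. Thus $\exp(c\sum_jD_j^2/L)$ has mean at most $2^n$, and Markov's inequality applies. $\square$

Fix $\lambda\in(0,1/2]$. No constant depends on $\lambda$ until it is chosen in Section 7. A bead *clashes* if it lies within distance $\lambda\sigma$ of an earlier bead. Let $Z$ be the number of clashing beads. For $p\in\mathbb Z^3$, let $\nu_p$ be the number of non-clashing beads in the *cell* $p+[0,1)^3$.

**Property 3:** *For every $\eta>0$, with $P$-probability at least $1-e^{-\eta N}$,*

$$\sum_p\nu_p^2\le N+C(\lambda\sigma)^{-3}(Z+\eta N).$$

**Proof:** Let $a_j$ be the number of non-clashing beads, among the first $j$, that lie in the cell of bead $j$. The balls of radius $\lambda\sigma/2$ around them are disjoint and lie within distance 4 of bead $j$. By Property 1, bead $j+1$ clashes with conditional probability at least $c(\lambda\sigma)^3a_j$. Successive conditioning shows that, for a smaller $c$,

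$$\exp\Big(c(\lambda\sigma)^3\sum_{j<m}a_j-Z\Big)$$

has mean at most one. Since $\sum_{j<m}a_j\ge\sum_p\nu_p(\nu_p-1)/2$, Markov's inequality gives the claim. $\square$

**Remark:** Stretching the chain costs entropy, and so does crowding it without clashes.

## 4. Steps of the Construction

Put $k=\lfloor\kappa\sigma^{-3}\rfloor$, where the small constant $\kappa=\kappa(\theta)$ is fixed in Property 7. Let $L$ be the largest integer with $8kL^3\le m$, and set

$$n=4kL^2,\qquad M=kL^3.$$

For large $N$ we have $L\ge k$ and

$$N/(16s)\le M=nL/4\le N/8.\tag{1}$$

**STEP 1 - Strands**

For integers $0\le j<k$, $0\le y<L$ and $-L\le a<L$, a *strand of the first kind* with slope $j$ is the list of lattice sites

$$\big(x,\;y,\;a+\lfloor jx/k\rfloor\big),\qquad x=0,\dots,L-1.$$

Strands of the *second kind* are obtained by exchanging the first two coordinates. There are $n$ strands. Those of equal kind and slope are disjoint. Every site of $\{0,\dots,L-1\}^3$ lies on exactly one strand of each kind and slope.

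**STEP 2 - Threading the Chain**

The strands of one kind and slope are indexed by a rectangle of pairs $(y,a)$. Visit this rectangle by unit steps, traversing the strands alternately forward and backward. After each strand, repeat its last site two more times. Join the $2k$ resulting lists by shortest lattice paths. This uses $4kL^3+O(kL^2)<m$ entries. Continue along a straight lattice ray until there are $m$ entries.

Assign the entries to the beads in order. The sites of consecutive beads differ by at most one in each coordinate, and every site is used at most $8k$ times. Each strand now corresponds to a subchain with $L$ beads, which is also called a strand. The sites are only labels and place no constraint on the conformation.

**STEP 3 - Native Pairs**

For each site $p\in\{0,\dots,L-1\}^3$ choose a shift $z_p$ modulo $k$. For every $j$, pair the bead at $p$ on the strand of the first kind with slope $j$ with the bead at $p$ on the strand of the second kind with slope $j+z_p \bmod k$. This gives $M$ disjoint *native pairs*. The shifts are selected in Property 6.

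Native partners are at least three beads apart. Moreover, no two segments have both their ends paired with each other. Indeed, a segment with two paired ends lies inside a strand, and only the segments of strands of the first kind change the first coordinate of the site.

A *class* is a native pair, or a single atom belonging to no native pair.

**STEP 4 - Atom Types**

Give the two atoms of each native pair the same type. Any other nonbonded pair of equal type is called *accidental*. Appendix A.2 shows that, with $q$ independent of $N$, the types can be chosen so that in every conformation

$$\sum_{\text{accidental}}2w_{ij}\le\sigma^3\Big(N+\sum_{\text{nonbonded}}w_{ij}^2\Big).\tag{2}$$

**Remark:** If every class is instead given its own type, (2) is trivial. All the results therefore also hold for the corresponding Gō model [9].

## 5. Lower Bounding Function of $V$

Let $Q$ be the number of native pairs at distance at most one. In this section $V$ is bounded in terms of $Q$, and $Q$ in terms of stretching and crowding.

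**Property 4:** *In every conformation,*

$$V\ge -Q+\tfrac12\lambda^{-12}Z-2\sigma^3N.$$

*If $V\le-0.991M$, then at least 99 percent of the native pairs are at distance at most $2\sigma$.*

**Proof:** By (2),

$$V\ge\sum_{\text{native}}\left[(1-\sigma^3)w_{ij}^2-2w_{ij}\right]+\sum_{\text{other nonbonded}}(1-\sigma^3)w_{ij}^2-\sigma^3N.\tag{3}$$

A native term is always at least $-1-2\sigma^3$. It is at least $-2\sigma^6$ if $r_{ij}>1$. Any term with $r_{ij}\le\lambda\sigma$ has $w_{ij}\ge64$, so it is at least $w_{ij}^2/2\ge\lambda^{-12}/2$. There are at least $Z$ such terms. This proves the first claim.

A native term with $r_{ij}>2\sigma$ is at least $-1/32$. If more than $0.01M$ native pairs are this far apart, (3) gives $V\ge-0.9904M-2\sigma^3N>-0.991M$. $\square$

For sets $U,W$ of strands, let $I(U,W)$ count the triples consisting of a strand in $U$, a strand of the other kind in $W$, and a site common to both.

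**Property 5:** *If $|U|=\psi n$ and $|W|=\phi n$, then*

$$\frac{I(U,W)}{k}\le CM\left[(\psi\phi)^{3/4}+\frac{(\psi\phi)^{1/2}}{k}\right].$$

**Proof:** We split low and high frequencies, as in the velocity averaging lemmas of [10]. It suffices to treat nonempty $U$ of the first kind and $W$ of the second.

Let $f_j(y,z)$ be the number of strands in $U$ with slope $j$ whose indices $(y_0,a)$ satisfy $Ly\in[y_0,y_0+1)$ and $Lz\in[a-2,a+1)$. Then $0\le f_j\le3$, and

$$\frac1k\sum_j\iint f_j=12\psi,\qquad \frac1k\sum_j\iint f_j^2\le36\psi.$$

On $[0,1]^2\times\mathbb R$ define

$$F(x,y,z)=\frac1k\sum_jf_j(y,\,z-jx/k).$$

Define $G$ from $W$ in the same way, with $x$ and $y$ exchanged. If $(Lx,Ly,Lz)$ lies in the cell of a site $p$, then $kF$ is at least the number of strands of $U$ through $p$, and likewise for $G$. Hence $I(U,W)\le k^2L^3\int FG$.

Take Fourier transforms in $z$, with frequency $\xi$, and use Plancherel's theorem. The modulus $|\hat F|$ is bounded by a function of $y$ alone with integral $12\psi$. Similarly $|\hat G|$ is bounded by a function of $x$ alone with integral $12\phi$. The frequencies $|\xi|\le\Omega$ therefore contribute at most $C\Omega\psi\phi$ to $\int FG$.

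For $\xi\neq0$, the functions $x\mapsto e^{-2\pi \mathrm i\xi jx/k}$ are orthogonal on every interval of length $k/|\xi|$. Such intervals cover $[0,1]$ with total length at most $1+k/|\xi|$. Thus

$$\int_0^1|\hat F(x,y,\xi)|^2dx\le\Big(\frac1k+\frac1{|\xi|}\Big)\frac1k\sum_j|\hat f_j(y,\xi)|^2,$$

and similarly for $G$. By the Cauchy–Schwarz inequality, the frequencies $|\xi|>\Omega$ contribute at most $C(k^{-1}+\Omega^{-1})(\psi\phi)^{1/2}$. Take $\Omega=(\psi\phi)^{-1/4}$. $\square$

From now on, $D_1,\dots,D_n$ are the diameters of the strands in the actual conformation.

**Property 6:** *The shifts can be chosen so that the following holds for every conformation and every $\tau\ge1/k$. If*

$$\sum_jD_j^2\le\tau nL^2\qquad\text{and}\qquad\sum_p\nu_p^2\le\tau kN,\tag{4}$$

*then*

$$Q\le C\left(\tau^{15/14}+1/k\right)N+2Z.$$

**Proof:** *Choice of the shifts.* A *placement* selects some of the strands. To each selected strand it assigns a *size*, which is a power of two between 1 and $N$, and a cell within distance $N$ of the origin. There are at most $N^{Cn}$ placements.

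For $d=1,2,4,\dots$, partition space into the translates $b$ of $[0,d)^3$ by $d\mathbb Z^3$. Given a placement, define for each cube $b$ of side $d$:

- $U_b$, the selected strands of size exactly $d$ whose cell lies in $b$;
- $W_b$, the selected strands of size at most $d$ whose cell lies in the concentric cube of side $7d$.

Let $X$ be the number of native pairs that join $U_b$ to $W_b$ for at least one cube $b$.

Choose the shifts independently and uniformly. For a fixed placement, $X$ is a sum of $L^3$ independent variables with values in $[0,k]$, one for each site. Its mean is at most $\sum_bI(U_b,W_b)/k$. By Hoeffding's inequality [12], it exceeds its mean by $L^3$ with probability at most $\exp(-2L^3/k^2)$. For fixed $k$ we have $n\log N=o(L^3)$. Hence some choice of shifts gives, for all placements,

$$X\le\frac1k\sum_bI(U_b,W_b)+\frac Mk.\tag{5}$$

*The placement of a conformation.* The claim is trivial for $\tau>1$, so let $\tau\le1$. Select the strands in which at least half of the beads do not clash. The other strands contain at most $2Z$ beads in total.

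Give each selected strand the cell of its first bead. As its size take the least power of two that is at least $\max(D_j,\sqrt\tau L)$. By (4), the squares of the sizes sum to at most $8\tau nL^2$.

Suppose a native pair at distance at most one joins two selected strands, and let $d$ be the larger size. Then their first beads are within distance $2d+1\le3d$, so the pair is counted by $X$. Therefore $Q\le X+2Z$.

*One scale.* Fix $d=vL$, where $v\ge\sqrt\tau$. Put $\psi_b=|U_b|/n$ and $\phi_b=|W_b|/n$, so that $\psi_b\le\phi_b$. Summing over the cubes of side $d$,

$$\sum_b\psi_b\le8\tau v^{-2},\qquad\sum_b\phi_b\le7^3,\qquad\sum_b\phi_b^2\le C\tau v^3.\tag{6}$$

The first two bounds follow from the definitions. For the third, the strands of $W_b$ put at least $\phi_bnL/2$ non-clashing beads in the concentric cube of side $9d$. So $(\phi_bnL/2)^2$ is at most $(9d)^3$ times the sum of $\nu_p^2$ over that cube. Each cell lies in $9^3$ such cubes. Now sum over $b$ and use (4) and (1).

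From (6) and Hölder's inequality we obtain two estimates:

$$\sum_b(\psi_b\phi_b)^{3/4}\le\sum_b\psi_b^{1/2}\phi_b\le\Big(\sum_b\psi_b\Big)^{1/2}\Big(\sum_b\phi_b^2\Big)^{1/2}\le C\tau v^{1/2},$$

$$\sum_b(\psi_b\phi_b)^{3/4}\le\Big(\sum_b\psi_b^{6/5}\Big)^{5/8}\Big(\sum_b\phi_b^2\Big)^{3/8}\le\Big(\sum_b\psi_b\Big)^{3/4}\Big(\sum_b\phi_b^2\Big)^{3/8}\le C\tau^{9/8}v^{-3/8}.$$

Also, $\sum_b(\psi_b\phi_b)^{1/2}\le C\sqrt\tau/v$.

*All scales.* Use the first estimate for $v\le\tau^{1/7}$ and the second for $v>\tau^{1/7}$. Both geometric series sum to at most $C\tau^{15/14}$. The terms $\sqrt\tau/v$ sum to at most 2. Property 5 and (5) now give the result. $\square$

**Remark:** The exponent has a simple interpretation. A fraction $x$ of the native pairs requires a fraction $\psi\gtrsim x^{2/3}$ of the strands. Spread over a distance $vL$, these cost entropy of order $(\psi v^2+\psi^2v^{-3})N$. The minimum over $v$ is of order $\psi^{7/5}N\gtrsim x^{14/15}N$.

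## 6. The Folded State and the Random Coil

It remains to show that the native pairs can form simultaneously, with exact bond lengths and angles, and that a coil can avoid itself cheaply.

One packing bound is used for both. If all non-native pairs are at distance at least $\rho$, then a cube of side $\rho/2$ contains at most two atoms. Summing over such cubes gives

$$\sum_{\text{non-native}}w_{ij}^2\le C(\sigma/\rho)^{12}N.\tag{7}$$

We also use the Lovász local lemma [1, Lemma 5.1.1] in the following form. Let finitely many events $A$, with probabilities $p_A$, be determined by independent variables. Suppose that for each event, the probabilities of all events sharing a variable with it, itself included, sum to at most $1/4$. Then none of them occurs with probability at least $\prod_A(1-2p_A)\ge\exp(-4\sum_Ap_A)$.

**Property 7:** *If $\kappa=\kappa(\theta)$ is small enough, then $P(V\le-0.999M)\ge\sigma^N$.*

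**Proof:** Constants in this proof do not depend on $\kappa$. Extend the chain to one further bead along the final ray, so that every atom lies in a segment. The surplus atoms are discarded at the end. By (1) and (7), there is $\Lambda=\Lambda(\theta)$ such that the non-native pairs contribute at most $0.0005M$ to $V$ whenever they are all at distance at least $\Lambda\sigma$.

*A random conformation.* Place each unpaired bead, and the earlier bead of each native pair, uniformly in the cell of its site. Place the later bead of a native pair uniformly in the shell $\sigma\le r\le1.001\sigma$ around its partner. Do this independently for different classes. Each native pair then contributes at most $-0.9995$ to $V$, and consecutive beads are within distance 4. Give all beads independent uniform orientations.

The position of any single bead has density at most one. Given the frame at either end of a segment, the relative motion between its end frames thus has density at most one with respect to $H$. By Property 1, its law is at most $C$ times the law of $g_{s+1}$ under $P$.

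We may therefore draw the $s$ angles of each segment from their $P$-conditional law given this relative motion, using one independent auxiliary variable per segment. The result is an exact conformation, up to a rigid motion. Given the frame at either end, the angles of a segment have law at most $C$ times the uniform law.

*Collisions.* For two segments, possibly equal, consider the event that two distinct atoms, one from each and not forming a native pair, are closer than $\Lambda\sigma$. This event is empty unless the sites of the segments are within distance $C$. Each segment thus occurs in at most $Ck$ nonempty events. There are three cases.

(a) The ends of the two segments have no class in common. The segments are then independent, and the position of every atom has density at most $C$. The probability is at most $C(\Lambda\sigma)^3$.

(b) The segments are equal or consecutive. Their beads belong to different classes, so their angles have joint law at most $C$ times the uniform law. Each squared distance is an analytic function of the angles and is positive on the planar zigzag. It is therefore positive almost everywhere, and the probability tends to zero with $\sigma$.

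(c) In the remaining case, by Step 3, the ends share exactly one class, which is a native pair. Given the positions of this pair, the segments are independent. At least one of the two atoms considered is not in the pair. Its displacement from the member of the pair in its own segment has law at most $C$ times a fixed rotation-invariant law with no mass at the origin. Such a law has no point masses, so the probability again tends to zero with $\sigma$, uniformly.

Each segment occurs in at most $C$ events of kinds (b) and (c). The independent variables are the positions of each class of beads, the orientations, and the auxiliary variables. A variable affects at most four segments, and an event depends on at most ten variables. The probabilities of the events depending on one variable sum to at most

$$C\kappa\Lambda^3+o(1)\qquad(\sigma\to0).$$

Choose $\kappa$, and then $\sigma$, so that this is at most $1/40$. There are at most $3N$ variables. By the local lemma, no event occurs with probability at least $e^{-N}$. In that case $V\le-0.999M$.

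*Comparison with $P$.* Given the frames of all earlier beads, the next frame has density at most one with respect to $H$, unless it belongs to the later bead of a native pair. In that case the density is at most $C\sigma^{-3}$. By Property 1, the angles of the random conformation have law at most $C^N\sigma^{-3M}P$. Since $M\le N/8$,

$$P(V\le-0.999M)\ge e^{-N}C^{-N}\sigma^{3M}\ge\sigma^N.\qquad\square$$

**Property 8:** *$P(V\le\sigma N)\ge\exp(-\sigma^{1/5}N)$.*

**Proof:** Put $\ell=\lceil\sigma^{-1/4}\rceil$ and $\rho=\sigma^{4/5}$. Divide the chain into blocks of $\ell$ bonds, extending the last block if necessary.

Given the past, a block advances the first coordinate by at least one with probability at least $c$. Indeed, by Property 1 the law of the frame after $s$ bonds has a component of mass at least $c$ on which this advance has been made and the orientation is uniform. On that component the remaining displacement is isotropic.

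Given the earlier atoms, each atom is uniform on a circle of radius $\sin\theta$. Consider the event that some new atom $j$ of the block comes within $\rho$ of an atom $i$ with $3\le j-i\le6\ell^2$. Its conditional probability is at most $C\ell^3\rho$, which tends to zero with $\sigma$.

Hence all blocks advance and avoid these events with probability at least

$$(c/2)^{N/\ell+1}\ge\exp(-\sigma^{1/5}N).$$

Atoms more than $6\ell^2$ bonds apart then differ by at least one in their first coordinate. So all distances are at least $\rho$, and (7) gives $V\le C\sigma^{12/5}N\le\sigma N$. $\square$

## 7. Proof of the Entropy Barrier

**Definition 1:** A conformation is **folded** if $V\le-0.991M$.

By Properties 4 and 7, the global minimum $V^*$ lies between $-1.001M$ and $-0.999M$. Every global minimizer is thus folded. Every folded conformation is within one percent of $V^*$ and forms at least 99 percent of the native pairs.

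**Theorem 1:** *For every $\theta\in(0,\pi)$ there are $c_0\in(0,1)$ and $C_0,\sigma_0>0$ with the following property. For each $0<\sigma\le\sigma_0$ there is $q$ such that, for all sufficiently large $N$, the chain of Section 4 uses at most $q$ atom types, has $M\ge c_0N$, and satisfies*

*(i) $P(V\le-0.999M)\ge\sigma^N$,*

*(ii) $P(V\le\sigma N)\ge\exp(-\sigma^{1/5}N)$,*

*(iii) $P(V\le-uN)\le\exp(-c_0u^{14/15}N)$ for every $u\ge C_0\sigma^3$.*

**Proof:** Only (iii) remains. Let $\eta=\gamma u^{14/15}$, with $\gamma$ to be chosen. Outside a set of probability $2e^{-\eta N}$, the conclusions of Properties 2 and 3 both hold, the former applied to the strands. Since $L\ge k\ge c\sigma^{-3}$, they give (4) with

$$\tau=C\left(1/k+\lambda^{-3}\eta+\lambda^{-3}Z/N\right).$$

Suppose that such a conformation has $V\le-uN$, and put $x=Q/N\le1$. If $C_0\ge4$, Property 4 gives

$$x\ge u/2,\qquad Z\le2\lambda^{12}xN.$$

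Property 6 then yields, with $C_1$ independent of $\lambda$ and $\gamma$,

$$x\le C_1\sigma^3+C_1(\lambda^{-3}\gamma)^{15/14}\,u+C_1\lambda^9x.$$

Choose $\lambda$ with $C_1\lambda^9\le1/4$. Next choose $\gamma$ with $C_1(\lambda^{-3}\gamma)^{15/14}\le1/8$, and take $C_0\ge8C_1$. Each term on the right is now at most $x/4$, a contradiction.

Thus $P(V\le-uN)\le2e^{-\eta N}$. For large $N$ this gives (iii) with $c_0=\min\{\gamma/2,\,1/(16s)\}$. $\square$

In the next section these volume estimates are converted into bounds on running time.

## 8. Bounds on the Number of Iterations

**Definition 2:** A **Metropolis step** at temperature $T$ proposes a conformation $t'$ from a kernel $K(t,dt')$ for which $P(dt)K(t,dt')$ is symmetric. It accepts with probability $\min\{1,e^{-(V(t')-V(t))/T}\}$. **Simulated annealing** is a sequence of such steps, with kernels $K_1,K_2,\dots$ and temperatures $T_1\ge T_2\ge\cdots$ fixed in advance.

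A move may change any number of angles by any amount. The kernels may even be designed with knowledge of the global minimum.

**Definition 3:** **Brownian dynamics** at temperature $T$ is the diffusion on the torus of angles with generator $T\Delta-\nabla V\cdot\nabla$. A **random coil** is a conformation drawn uniformly from $\{V\le\sigma N\}$.

**Theorem 2:** *Consider the chains of Theorem 1, with $\sigma$ sufficiently small and $N$ sufficiently large. Let $\sigma^{1/100}\le\Theta\le1$ and*

$$u=(c_0\Theta/3)^{15},\qquad\epsilon=u\Theta/4.$$

*Start from a random coil and run either*

*(a) $J$ steps of simulated annealing with all temperatures in $[\Theta,1/\Theta]$, or*

*(b) Brownian dynamics for time $J$ at a temperature in $[\Theta,1/\Theta]$.*

*Then the probability of ever visiting a conformation with $V\le-uN$, and in particular a folded one, is at most $(1+J)e^{-\epsilon N/2}$.*

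**Proof:** For small $\sigma$ we have $u\ge2\sigma\ge2C_0\sigma^3$ and $\epsilon\ge\sigma^{1/5}$. Folded conformations have $V<-2uN$. Theorem 1(iii) becomes

$$P(V\le-uN)\le e^{-3uN/\Theta}.\tag{8}$$

We bound the probability of leaving the set $\mathcal A=\{-uN<V\le uN\}$. Define

$$h_T=\exp\Big(-\epsilon N+\frac{uN-V}{T}\Big).$$

The measure $h_TP$ is invariant at temperature $T$. On $\mathcal A$, the function $h_T$ does not decrease when $T$ decreases, and $h_T\le e^{2uN/\Theta}$ for $T\ge\Theta$.

By Theorem 1(ii), the initial density is at most $e^{\epsilon N}$. On its support $uN-V\ge uN/2$, so it is at most $h_T$ for every $T\le1/\Theta$. By (8), the initial conformation lies outside $\mathcal A$ with probability at most $e^{-\epsilon N}$.

(a) Let $\mu_j$ be the law before step $j$, restricted to the event that the walk has not yet left $\mathcal A$. We claim that $\mu_j\le h_{T_j}P$. This holds for $j=1$. By invariance the same bound holds after step $j$. Restricting to $\mathcal A$, where $h_{T_j}\le h_{T_{j+1}}$, gives the claim for $j+1$.

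A first exit upward at step $j$ therefore has probability at most

$$\int_{V>uN}h_{T_j}\,dP\le e^{-\epsilon N}.$$

Furthermore $\mu_j\le e^{2uN/\Theta}P$. Since $K_j$ preserves $P$, the law of the proposal obeys the same bound. By (8), a first exit downward at step $j$ has probability at most $e^{-uN/\Theta}\le e^{-\epsilon N}$. The total is at most $(1+2J)e^{-\epsilon N}$.

(b) On $\{V\le2N\}$, inequality (3) gives $\sum w_{ij}^2\le CN$. For large $N$ all distances there are at least $1/N$, so the first and second derivatives of $V$ are at most $N^C$.

Modify $V$ outside this set to make it smooth on the torus. This does not affect the process before it leaves $\mathcal A$. Invariance then shows that the process killed on leaving $\mathcal A$ has law at most $h_TP$ at all times.

Let $f=\omega(|V|-uN)$, where $\omega$ is a fixed smooth nondecreasing function, equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. The generator applied to $f$ is at most $N^C$ in absolute value. It vanishes outside the two layers $uN-1\le|V|\le uN$.

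The upper layer has $h_TP$-measure at most $e^{1/\Theta-\epsilon N}$. By Theorem 1(iii),

$$P(V\le-uN+1)\le e^{3/\Theta-3uN/\Theta}.$$

So both the $h_TP$-measure of the lower layer and the initial mean of $f$ are at most $e^{3/\Theta-\epsilon N}$. Since $f=1$ at the exit time, Dynkin's formula bounds the probability of exit by time $J$ by

$$(1+J)\,N^Ce^{3/\Theta-\epsilon N}\le(1+J)e^{-\epsilon N/2}.\qquad\square$$

**Remark:** By Theorem 1(i), blind uniform sampling finds a folded conformation in at most $\sigma^{-N}$ trials on average. On these molecules, annealing in the stated window can improve on blind search only in the constant of the exponent.

It remains to confirm that this window includes temperatures at which the molecule is folded in equilibrium. Put

$$T_*=\frac{0.008\,c_0}{1+\log(1/\sigma)}.$$

The ratio $T_*/\sigma^{1/100}$ tends to infinity as $\sigma\to0$.

**Theorem 3:** *For the same chains, let $u$ and $\epsilon$ be as in Theorem 2 with $\Theta=T_*$. They do not depend on $N$.*

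*(i) For $0<T\le T_*$, the folded conformations have $\pi_T$-probability at least $1-e^{-N}$.*

*(ii) For every $T>0$, we have $\pi_T(-2uN\le V\le-uN)\le e^{-\epsilon N}$.*

*(iii) For every $T>0$, a Metropolis step started from $\pi_T$ enters or leaves $\{V\le-uN\}$ with probability at most $2e^{-\epsilon N}$.*

*(iv) There is a temperature $T_f>T_*$ at which $\pi_{T_f}(V\le-uN)=1/2$.*

**Proof:** By Theorem 1(i), the normalizing constant of $\pi_T$ is at least $\sigma^Ne^{0.999M/T}$. The conformations that are not folded thus have probability at most $\sigma^{-N}e^{-0.008M/T}$. This proves (i).

In equilibrium, entering and leaving a set are equally likely, so for (iii) it suffices to bound entrances by $e^{-\epsilon N}$. For $T\le T_*$, both (ii) and (iii) follow from (i).

For $T\ge T_*=\Theta$, Theorem 1(ii) shows that the normalizing constant is at least $\exp(-\sigma N/\Theta-\sigma^{1/5}N)\ge e^{-2\epsilon N}$. On $\{V\ge-2uN\}$, the density of $\pi_T$ is therefore at most $e^{2\epsilon N+2uN/\Theta}$. Now use (8) and the fact that proposals preserve $P$. Both the probability of the band and that of an entrance are at most $e^{2\epsilon N-uN/\Theta}\le e^{-\epsilon N}$.

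Finally, $\pi_T(V\le-uN)$ is continuous in $T$. It exceeds $1/2$ at $T_*$ and tends to $P(V\le-uN)<1/2$ as $T\to\infty$. This gives (iv). $\square$

**Remark:** At the transition midpoint $T_f$, two sets of nearly equal weight are separated by a band of weight at most $e^{-\epsilon N}$. Every continuous folding path crosses this band, so the barrier is not an artifact of the reaction coordinate.

Part (iii) also applies to replica exchange in equilibrium, with any ladder of positive temperatures. Exchanges alter no conformation, so the expected number of crossings in a total of $J$ Metropolis steps is at most $2Je^{-\epsilon N}$.

## 9. Summary and Conclusions

Chain molecules were constructed whose global minimum region is thermodynamically stable, but is separated from the random coil by a free energy barrier proportional to the chain length. The force field is fixed and pairwise, and by Property 4 the non-native attractions are negligible. Stability and rapidly decaying forces in three dimensions therefore do not imply the $N^{2/3}$ law. For these molecules, no choice of symmetric moves, step sizes or cooling schedule within the stated window makes annealing from a random coil subexponential.

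The results are asymptotic and concern the worst case. They require very thin atoms, a large finite number of atom types and specially designed sequences, and they make no claim about natural proteins. Theorem 2 does not cover quenches below $\sigma^{1/100}$, gradient descent, or methods that adapt their moves or alter the energy function. Whether barriers proportional to $N$ occur when the atomic diameter is comparable to the bond length is left open.

## Appendix

### A.1. Proof of Property 1

Let $S$ be the semigroup of finite products of steps $\mathbf R(t)\mathbf B$. The motion $\mathbf B$ is a rotation about an axis parallel to the $z$-axis, so $\mathbf B^{-1}$ is a limit of positive powers of $\mathbf B$. The closure of $S$ therefore contains the group generated by $\mathbf B$ and all the $\mathbf R(t)$.

This group contains all rotations about the $x$-axis and about its images under $\mathbf B$ and $\mathbf B^2$. The first two of these lines cross at $0$, and the last two at $\mathbf B(0)$. Rotations about two crossing lines generate all rotations about their common point. Rotations about two different points generate all proper rigid motions. Hence $S$ is dense.

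Infinitesimal rotations about lines span the six-dimensional Lie algebra of the group. Choose six lines that give a basis. By density, some finite chain has six successive torsion axes, not necessarily adjacent, arbitrarily close to these lines. The derivative of the final frame with respect to a torsion angle is the infinitesimal rotation about its axis. The map from angles to the final frame is thus a submersion at this chain. Consequently the law of the final frame is at least $cH$ on a nonempty open set $\mathcal U$.

Choose $g\in S$ with $g^{-1}\in\mathcal U$. A fixed number of further steps has, with positive probability, a product as close to $g$ as we wish. So for some $s_0$, the product of $s_0$ steps has law at least $cH$ on a bounded symmetric open neighborhood $\mathcal O$ of the identity.

For $j\ge2$, the $j$-fold convolution of the restriction of $H$ to $\mathcal O$ has a continuous density that is positive on $\mathcal O^j$. These open sets increase to the whole group, since it is connected. For some $j\ge3$ they contain the compact set $\{|g(0)|\le4\}$. Take $s=js_0$. $\square$

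### A.2. Selection of the Atom Types

Simulating specific interactions with a finite alphabet by random coding, up to a small error, is an idea used by Nayak, Sinclair and Zwick [16] for lattice folding. The version needed here must also handle soft cores and infinite range.

Let $E=\sum_{i<j}r_{ij}^{-12}$. We show that for every $\delta>0$ there is $q$, independent of $N$ and of the native pairs, and a choice of types such that in every conformation

$$\sum_{\text{accidental}}r_{ij}^{-6}\le\delta(N+E).\tag{9}$$

Since $E\le CN+\sigma^{-12}\sum_{\text{nonbonded}}w_{ij}^2$, the choice $\delta=\sigma^9/2$ gives (2) for small $\sigma$.

*Very near and very distant pairs.* Let $\ell\ge10$. Pairs with $r_{ij}<1/\ell$ contribute at most $\ell^{-6}E$.

Let $n_p$ be the number of atoms in cell $p$. Two atoms in one cell are within distance $\sqrt3$, so $\sum_pn_p^2\le C(N+E)$. Pairs with $r_{ij}>\ell$ therefore contribute at most

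$$C\sum_{|p-p'|\ge\ell/2}\frac{n_pn_{p'}}{|p-p'|^6}\le C\ell^{-3}(N+E).$$

Fix $\ell$ so that these two contributions total at most $\delta(N+E)/2$. Every remaining pair contributes at most $\ell^6$. It suffices to bound the number of accidental pairs within distance $\ell$ by $\delta'(N+E)$, where $\delta'=\delta/(2\ell^6)$.

*Crowded cubes.* Partition space into cubes of side $\ell$. For an integer $j$, call a cube *crowded* if it contains at least $A=2j^3$ atoms.

Divide a crowded cube with $a$ atoms into $j^3$ equal subcubes. At least $a^2/(4j^3)$ pairs share a subcube, and each adds at least $c(j/\ell)^{12}$ to $E$. The sum of $a^2$ over crowded cubes is thus at most $C\ell^{12}j^{-9}E$.

Charge each pair within distance $\ell$ to the more populated of its cubes. The pairs with an atom in a crowded cube then number at most $27\sum a^2$. Fix $j$ so that this is at most $\delta'E$.

*The remaining pairs.* Give the classes independent uniform types. The sequence of cubes visited by the chain has at most $27^N$ possible values. Fix one, and join two atoms if they lie in equal or touching cubes, neither of which is crowded. The atoms of one class belong to at most $54A$ joined pairs.

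Reveal the types one class at a time. Call a class a *repeat* if it has the type of an earlier class joined to it. The conditional probability of this is at most $54A/q$. With $\zeta=\delta'/(54A)$, the probability of more than $\zeta N$ repeats is at most

$$2^N(54A/q)^{\zeta N}.$$

For $q$ large in terms of $\delta$, this is less than $27^{-N}$. Some choice of types therefore has at most $\zeta N$ repeats for every sequence of cubes. Each joined accidental pair has an atom in a repeat, so there are at most $54A\zeta N=\delta'N$ such pairs. This proves (9). $\square$
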